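\documentclass[preprint,aip,cha]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\e}{{\rm e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calL}{{\mathcal L}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\calK}{{\mathcal K}}
\newcommand{\calB}{{\mathcal B}}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}

\begin{document}

\title{Sliding motion and sharp transitions in slow--fast systems with stochastic resetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we study the singular limit $\eps\to0$ of a slow--fast system whose scalar, bistable fast variable has diffusivity $D$ and is reset to $v_r$ at Poisson rate $r$. Averaging over the nonequilibrium stationary state (NESS) of the fast variable has been proposed for all $r\gg\eps$. We show that it can fail at rates as large as order $1/\log(1/\eps)$. For any number of slow variables, for $\eps,D\ll r\ll1$, and under transversality conditions, we prove that the slow variables slide along the surface on which $v_r$ meets the repelling branch. The sliding law is explicit and has a sharp transition in the parameter $r\log[1/(\eps+\sqrt D)]$. For planar models of McKean and FitzHugh--Nagumo type with generic parameters, we then find the limiting NESS of the full system for all bounded $D$ and all bounded $r$ of order at least $\eps$. This includes the open case of slow resetting with diffusion. It also shows that the averaged NESS holds throughout $r\gg\eps$ once $D$ is replaced by $D+\eps^2$. Finally, we reset a noise-free planar oscillator to the voltage of its unstable node. It comes to rest almost surely above a critical rate and fires forever below it. As $\eps\to0$, the critical rate tends to one half of the fast growth rate.
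\end{abstract}

\maketitle

\noindent{\bf How often must the voltage of a model neuron be reset in order to stop it firing? Earlier work suggests a simple answer: oscillations survive when resetting is as slow as the recovery variable, and give way to an averaged steady state when it is much faster. We prove that a broad regime lies between these two. When the reset point is on the middle branch of the fast nullcline, the slow variables can tune themselves so that every reset places the system almost exactly on the firing threshold. The outcome is then decided by a race between the next reset and the escape from threshold, which takes a logarithmically long time. We compute the resulting motion and, for generic planar models, the limiting stationary state with and without Gaussian noise. In the exceptional case where a noise-free oscillator is reset to its equilibrium voltage, averaging predicts rest at every rate. We show instead that there is an absorbing transition at a rate of order one.}

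\section{Introduction}

Stochastic resetting returns a system to a chosen state at random times and typically produces a nonequilibrium stationary state (NESS) \cite{Evans11,Evans20}. If the whole state is reset, the NESS follows from a renewal formula. If only some variables are reset, the others keep a memory of the past, and resetting becomes a way of controlling them indirectly \cite{Majumder24}. The renewal formula then no longer determines the NESS.

Bressloff \cite{Bressloff25} introduced this type of resetting for planar slow--fast systems with timescale ratio $\eps$, resetting the fast variable at rate $r$. He froze the slow variable, computed the NESS of the fast one, and averaged the slow equation with respect to it. The averaging step was assumed, and simulations indicated that it holds whenever $r\gg\eps$. Swaby and Bressloff \cite{SB26} added white noise of diffusivity $D$ and solved the frozen problem for the McKean model \cite{McKean70}. They also derived a two-state switching description for $r=O(\eps)$ and $D=0$. They identified its extension to $D>0$ as a major open problem, and asked how their results compare with more realistic conductance-based models. In both papers, fast resetting drives the slow variable to a fixed point and removes the oscillations.

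Here we analyze the full system without assuming averaging, and obtain three results.

First, the condition $r\gg\eps$ is not sufficient for averaging. Consider one bistable fast variable and any number of slow variables, with $\eps,D\ll r\ll1$. Suppose that the slow flows on both stable branches point towards the surface where the reset point meets the repelling branch, and that the flow on the repelling branch is transverse to it. Theorem~\ref{th1} shows that the slow variables slide along this surface. The fraction of time spent on the stable branches is asymptotically
\begin{equation}
q=\max\big\{q_c,\ (\eps+\sqrt D)^{r/m}\big\},
\label{intro}
\end{equation}
where $m$ is the growth rate on the repelling branch and $q_c$ is explicit. Averaging sends $\eps\to0$ first, and so loses the $\eps$ in this formula.

Second, for planar models of McKean or FitzHugh--Nagumo (FN) type with generic parameters, Theorem~\ref{th2} gives the limit of the NESS as $\eps\to0$, for bounded $D$ and bounded $r$ of order at least $\eps$. In this limit it solves the problem of slow resetting with diffusion. Corollary~\ref{cor} identifies the exact range of validity of the averaged NESS for $D=0$, and gives a correction that is valid for all $r\gg\eps$.

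Third, we treat a case excluded by genericity, in which a noise-free planar oscillator is reset to the voltage of its unstable node. This is the symmetric example of Ref.~\onlinecite{SB26}. Theorem~\ref{th3} proves, for each small $\eps$, a global transition from persistent firing to rest at a rate $r_c(\eps)=m/2+O(\sqrt\eps)$.

Several ingredients have precedents. Sliding between two vector fields is due to Filippov \cite{Filippov88}, and Jeffrey and Simpson \cite{JS14} showed how noise can restore his rule when a smoothed switch violates it. The logarithmic escape time from an unstable point is classical \cite{Kifer81,Day95}, as is averaging by occupation measures \cite{Kurtz92}. Wang {\em et al.} \cite{Wang26} recently showed that resetting to an unstable point amplifies a prescribed periodic signal, using a three-state approximation with a logarithmic delay. In our problem the bias is generated by the slow variables themselves, and this feedback produces the maximum in Eq.~(\ref{intro}). The matching of barrier heights to a slow timescale comes from the theory of noise-induced oscillations without resetting \cite{Freidlin01,Muratov05}. Finally, deciding between extinction and persistence by a Lyapunov exponent is a standard method \cite{Ellner84,BS19}.

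The paper is organized as follows. We define the models in Sect.~II and prove the sliding law in Sect.~III. In Sect.~IV we classify the stationary states of the planar models, and in Sect.~V we analyze resetting to the equilibrium voltage.

\section{The stochastic slow--fast model with resetting}

\subsection{General model}

Let $V\in\R$ and $W\in\R^d$ satisfy
\begin{subequations}
\label{SDE}
\begin{align}
dV&=F(V,W)\,dt+\sqrt{2D}\,dB(t)+[v_r-V(t^-)]\,dN(t),\\
dW&=\eps\,G(V,W)\,dt .
\end{align}
\end{subequations}
Here $B$ is a Brownian motion, $N$ is an independent Poisson process with rate $r>0$ and jump times $T_1<T_2<\cdots$, and $D\geq0$. One may think of a voltage coupled to $d$ slow gating variables. We write $\tau=\eps t$ for slow time and set
\[
\sigma=\eps+\sqrt D .
\]
Limits are taken along sequences of parameters $(\eps,r,D)$, with $F$, $G$ and $v_r$ fixed. The letters $c,C$ denote positive constants.

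In Sect.~III we assume the following on an open set $\Omega\subset\R^d$.
\begin{itemize}
\item[(H1)] $F$ and $G$ are locally Lipschitz on $\R\times\Omega$. Locally uniformly in $w$, we have $vF\le C-cv^2$ and $|G|\le C(1+|v|)$.
\item[(H2)] $F(\cdot,w)$ has exactly three zeros $v_-(w)<v_0(w)<v_+(w)$. They are simple, $F$ is $C^2$ near their graphs, and $v_-(w)<v_r<v_+(w)$.
\end{itemize}
The middle zero is repelling, with rate $m(w)=\partial_vF(v_0(w),w)>0$. For $i\in\{-,0,+\}$ define
\begin{equation}
G_i(w)=G(v_i(w),w),\qquad x(w)=v_0(w)-v_r,\qquad n_i=\nabla x\cdot G_i .
\end{equation}
We call $\Sigma=\{w\in\Omega: x(w)=0\}$ the threshold surface.
\begin{itemize}
\item[(H3)] On $\Sigma$ we have $n_-<0<n_+$ and $n_0\neq0$.
\end{itemize}
A reset with $x<0$ sends $V$ towards $v_+$, and a reset with $x>0$ sends it towards $v_-$. Thus the inequalities in (H3) say that both outer branches push $W$ back towards $\Sigma$.

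\subsection{Planar models and the averaged NESS}

In Sects.~IV and V we take $d=1$ and
\begin{equation}
F(v,w)=f(v)-w,\qquad G(v,w)=v-\gamma w,\qquad\gamma>0,
\label{planar}
\end{equation}
with any constant input absorbed into $f$. We assume that $f$ is locally Lipschitz, that $vf(v)\le C-cv^2$, and that $f$ is $C^2$ away from two points $a_-<a_+$, with $f'>0$ between them and $f'<0$ outside. This covers the McKean and FN models. Hypothesis (H3) is not imposed.

Let $w_\pm=f(a_\pm)$. The nullcline $w=f(v)$ has a left branch $v_-(w)\le a_-$ for $w\ge w_-$, a right branch $v_+(w)\ge a_+$ for $w\le w_+$, and an open middle branch $v_0(w)$ for $w_-<w<w_+$. The functions $G_\pm(w)=v_\pm(w)-\gamma w$ are strictly decreasing. We define the reset threshold by $w_r=f(v_r)$ if $a_-<v_r<a_+$, by $w_r=w_-$ if $v_r\le a_-$, and by $w_r=w_+$ if $v_r\ge a_+$. Our genericity condition is:
\begin{itemize}
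\item[(N)] No equilibrium of the deterministic system has $w\in\{w_-,w_r,w_+\}$.
\end{itemize}

If $(r,D)\ne(0,0)$, the fast process with $w$ frozen has a unique invariant law $p^*(dv|w)$. It is given by the renewal formula if $r>0$ and by the Gibbs formula if $r=0$. Its mean $M(w)$ is nonincreasing in $w$, by comparison of solutions driven by the same noise and resets. The approximation of Refs.~\onlinecite{Bressloff25,SB26} is
\begin{equation}
\mu^{\rm av}_{r,D}=p^*(dv|w^*)\,\delta_{w^*}(dw),\qquad M(w^*)=\gamma w^* .
\label{av}
\end{equation}
The root $w^*$ is unique, and its existence is part of the argument in Sect.~IV\,B. By a NESS of the full system we mean any invariant probability measure $\mu$ of Eqs.~(\ref{SDE}). We do not need it to be unique.

\section{Analysis of the intermediate regime ($\eps\ll r\ll1$)}

\subsection{The sliding law}

Fix $\kappa\in[0,\infty]$. On $\Sigma$ define
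\begin{equation}
q_c=\begin{cases}n_0/(n_0-n_-),&n_0>0,\\ n_0/(n_0-n_+),&n_0<0,\end{cases}
\qquad q=\max\{q_c,\e^{-\kappa/m}\},
\label{q}
\end{equation}
and let $p_-,p_0,p_+$ be the solution of
\begin{equation}
p_0=1-q,\qquad p_-+p_+=q,\qquad\sum_ip_in_i=0 .
\label{p}
\end{equation}
The number $q_c\in(0,1)$ is the smallest value of $q$ for which this solution is nonnegative. Off $\Sigma$, let $p_+=1$ where $x<0$ and $p_-=1$ where $x>0$, the other weights being zero. Consider the equation
\begin{equation}
\frac{dw}{d\tau}=\sum_ip_i(w)G_i(w).
\label{slide}
\end{equation}
It has a unique absolutely continuous forward solution for as long as the solution stays in $\Omega$. Indeed, the field is locally Lipschitz off $\Sigma$, solutions cannot leave $\Sigma$ by (H3), and on $\Sigma$ the field is tangent and locally Lipschitz.

\begin{theorem}
\label{th1}
Assume (H1)--(H3), and let
\[
r\to0,\qquad \eps/r\to0,\qquad D/r\to0,\qquad r\log(1/\sigma)\to\kappa\in[0,\infty].
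\]
Let $w:[0,\tau_1]\to\Omega$ solve Eq.~(\ref{slide}). Suppose that $V(0)$ is bounded and $W(0)\to w(0)$. Then $W(\tau/\eps)\to w(\tau)$, and for every bounded continuous $\phi$,
\begin{equation}
\int_0^\tau\phi\big(V(s/\eps),W(s/\eps)\big)\,ds\to\int_0^\tau\sum_ip_i(w(s))\,\phi\big(v_i(w(s)),w(s)\big)\,ds .
\label{occ}
\end{equation}
Both limits hold in probability, uniformly for $\tau\le\tau_1$.
\end{theorem}

For $\kappa=0$ this is Filippov's rule for the two stable branches. For $\kappa>0$ the system spends a positive fraction of its time on the repelling branch. Both stable branches have positive weight if $\kappa<m\log(1/q_c)$, and only one does otherwise.

We begin the proof by localizing. Choose an open set $\Omega'$ that contains the path $w([0,\tau_1])$ and has compact closure $\calK\subset\Omega$. Multiply $G$ by a smooth function of $w$ that equals one near $\calK$ and has compact support in $\Omega$. It suffices to treat this modified system. Now $W$ stays in a compact set, and It\^o's formula gives $\sup_t\E V(t)^2\le C$, with or without resets.

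\subsection{Motion between two resets}

Let $\P_w$ and $\E_w$ refer to the process without resets started from $(v_r,w)$, together with an independent exponential time $T$ of rate $r$. Let $P_i(w)$ be the probability that $v_i(w)$ is the zero nearest to $V(T)$, with ties broken arbitrarily. Fix $K\ge1$ such that $K\ge2|n_0|/m$ on $\Sigma\cap\calK$, and set
\[
\calB=\{w:|x(w)|<K\eps\},\qquad Q(w)=(|x(w)|+\sigma)^{r/m(w)} .
\]

\begin{lemma}
\label{lem1}
The following hold uniformly for $w\in\calK$.
\begin{itemize}
\item[(a)] If $\phi$ is continuous and $|\phi|\le C(1+|v|)$, then
$\E_w\phi(V(T),W(T))=\sum_iP_i(w)\phi(v_i(w),w)+o(1)$.
\item[(b)] $\P_w[W(T)\in\calB]=o(1)$.
\item[(c)] $P_-(w)+P_+(w)=Q(w)+o(1)$ for $w\notin\calB$.
\item[(d)] If $\delta/\sigma\to\infty$, then $P_\pm(w)=o(1)$ for $\pm x(w)\ge\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
By compactness we may assume that $w\to\bar w$ along the parameter sequence.

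(a) We have $\E_w\sup_{t\le T}|W(t)-w|\le C\eps/r\to0$. For fixed $t$, the laws of $T$ and $T+t$ differ by at most $rt$ in total variation. On bounded time intervals the fast process converges to the flow $\dot v=F(v,\bar w)$. Every limit law of $V(T)$ is therefore invariant under this one-dimensional flow, and so is carried by its three zeros. The second moment bound gives uniform integrability, and (a) follows.

(b) Only the case $\bar w\in\Sigma$ needs proof. By (a), with probability tending to one the state remains near one of the points $(v_i(\bar w),\bar w)$ during any bounded interval after $T$. On that interval
\[
x(W(T+t))-x(W(T))=\eps\,[n_i(\bar w)t+o(1)].
\]
Fix $t_0>2K/\min_i|n_i(\bar w)|$ and an integer $l$. With probability tending to one, at most one of the points $W(T+jt_0)$, $1\le j\le l$, lies in $\calB$. The total variation bound then gives $l\,\P_w[W(T)\in\calB]\le1+o(1)$. Since $l$ is arbitrary, (b) follows.

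(c) and (d). Put $y=V-v_0(W)$ and $n(v,w)=\nabla x(w)\cdot G(v,w)$. Writing $x=x(w)$, we have
\[
dy=[F(V,W)-\eps\,n(V,W)]\,dt+\sqrt{2D}\,dB,\qquad y(0)=-x .
\]
Fix a small $\eta>0$ and let $\zeta=\inf\{t\geq 0:|y(t)|\ge\eta\}$.

We first show that the process is unlikely to come back after time $\zeta$. Let $\theta$ be smooth and nonincreasing, with $\theta=1$ on $y\le\eta/2$ and $\theta=0$ on $y\ge\eta$. Since $F\ge c$ on the support of $\theta'$, the drift of $\theta(y)$ is at most $CD$. By the strong Markov property and the lack of memory of $T$,
\[
\P_w[\zeta<T,\ y(\zeta)\ge\eta,\ y(T)\le\eta/2]\le CD/r\to0 .
\]
The same holds on the other side. Together with (a), this gives
\begin{equation}
P_\pm(w)=\E_w[\e^{-r\zeta};\ \pm y(\zeta)>0]+o(1).
\label{Ppm}
\end{equation}
If $\bar w\notin\Sigma$, take $\eta<|x(\bar w)|$. Then $\zeta=0$ and $Q\to1$, which proves (c) and (d).

Now let $\bar w\in\Sigma$ and $w\notin\calB$. Write $\bar m=m(\bar w)$, $\bar n=n_0(\bar w)$, $S=|x|+\sigma$ and $\zeta'=\min\{\zeta,\eps^{-1/2}\}$. For $t<\zeta'$ let $n_t=n(V,W)$ and $m_t=F(V,W)/y$, the latter extended by continuity to $y=0$. For $t\ge\zeta'$ let $n_t=\bar n$ and $m_t=\bar m$. Since $W$ moves by $O(\sqrt\eps)$ before $\zeta'$, we eventually have $|n_t|\le C$ and $|m_t-\bar m|\le C\eta\le\bar m/2$, with $C$ independent of $\eta$. Set $A_t=\int_0^tm_s\,ds$. For $t\le\zeta'$,
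\begin{equation}
y(t)=S\,\e^{A_t}R_t,\qquad
R_t=\frac1S\Big[-x-\eps\int_0^t\e^{-A_s}n_s\,ds+\sqrt{2D}\int_0^t\e^{-A_s}dB(s)\Big].
\label{R}
\end{equation}
The process $R_t$ is defined for all $t$. We have $|R_0|\le1$, and Doob's inequality gives
\[
\E\sup_{s\ge t}|R_s-R_t|^2\le C\e^{-\bar mt}.
\]
Since $S\to0$, it follows that $y\to0$ on bounded intervals and $\zeta'\to\infty$, in probability. Hence $m_t\to\bar m$ and $n_t\to\bar n$ on bounded intervals. Up to an error that vanishes in probability, $R_{\zeta'}$ therefore equals the Gaussian variable
\[
\frac1S\Big[-x-\frac{\eps\bar n}{\bar m}+\sqrt{2D}\int_0^\infty\e^{-\bar ms}dB(s)\Big].
\]
Its mean and variance are bounded. They cannot both tend to zero along a subsequence, because $w\notin\calB$ implies $|x+\eps\bar n/\bar m|\ge|x|/2$ and $S\le2|x|+\sqrt D$. So no limit law of $R_{\zeta'}$ has an atom at zero, and $\log|R_{\zeta'}|$ is tight.

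Since $|y(\zeta')|\le\eta$ and $S\ge\eps$, Eq.~(\ref{R}) shows that $\zeta'=O(\log(1/\eps))$ in probability. Thus $\zeta'=\zeta$ with probability tending to one, and $A_\zeta-\log(1/S)$ is tight. We now use $|A_\zeta/\zeta-\bar m|\le C\eta$ and the bound $\sup_{a\ge0}|\e^{-a(1+u)}-\e^{-a}|\le C|u|$ for small $u$. They give
\[
\limsup\big|\E_w\e^{-r\zeta}-Q(w)\big|\le C\eta .
\]
As $\eta$ is arbitrary, Eq.~(\ref{Ppm}) proves (c). In the setting of (d) we have $|x|/\sigma\to\infty$, so $w\notin\calB$ and $R_\zeta\to-\operatorname{sgn}x$. Then Eq.~(\ref{Ppm}) proves (d).
\end{proof}

\subsection{Limiting slow dynamics}

We now prove Theorem~\ref{th1}. Let $h=\eps/r$, $w_j=W(T_j)$ and $w^h(\tau)=w_{\lceil\tau/h\rceil}$. The paths $W(\cdot/\eps)$ are tight in the uniform topology, since their derivatives are bounded in mean square. Also $\max_{j\le C/h}|\eps T_j-jh|\to0$ in probability, so $w^h-W(\cdot/\eps)\to0$ uniformly.

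Let $\phi$ be as in Lemma~\ref{lem1}(a). Let $\psi(w)\in[0,1]$ be a function that may depend on the parameters and has Lipschitz constant $o(1/h)$. We claim that, uniformly in $\tau\le\tau_1$ and in probability,
\begin{equation}
\int_0^\tau[\psi(W)\phi(V,W)](s/\eps)\,ds-\int_0^\tau\psi(w^h(s))\,\E_{w^h(s)}\phi(V(T),W(T))\,ds\to0 .
\label{LLN}
\end{equation}
Indeed, the variables $Y_j=r\psi(w_j)\int_{T_j}^{T_{j+1}}\phi(V,W)\,dt$ have bounded second moments. Given the past up to $T_j$, the mean of $Y_j$ is $\psi(w_j)\E_{w_j}\phi(V(T),W(T))$. By Doob's inequality, replacing each $Y_j$ by this mean changes the partial sums $h\sum_jY_j$ by $O(\sqrt h)$. Replacing $\psi(w_j)$ by $\psi(W(t))$ inside $Y_j$ changes them by at most $Ch\operatorname{Lip}(\psi)$ in mean. The errors at the endpoints vanish by the Cauchy--Schwarz inequality. This proves Eq.~(\ref{LLN}).

Bounded sets of $L^\infty[0,\tau_1]$ are precompact and metrizable in the weak-$*$ topology. Pass to a subsequence and use Skorokhod's representation. We may then assume that, almost surely, $w^h$ converges uniformly to a path $\tilde w$, and that the finitely many bounded functions of $w^h$ used below converge weak-$*$. Let $\tilde p_i(\tau)$ be the limit of $P_i(w^h(\tau))$, and let $\tilde q=\tilde p_-+\tilde p_+$. We work before the first exit of $\tilde w$ from $\Omega'$.

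Equation~(\ref{LLN}) with $\psi=1$ and Lemma~\ref{lem1}(a) give Eq.~(\ref{occ}) with $\tilde w,\tilde p_i$ in place of $w,p_i$. Taking for $\phi$ the components of $G$ gives $d\tilde w/d\tau=\sum_i\tilde p_iG_i(\tilde w)$. It remains to show that $\tilde p_i=p_i(\tilde w)$ almost everywhere. Off $\Sigma$ this follows from Lemma~\ref{lem1}(c,d).

Consider the set $\mathcal T=\{\tau:\tilde w(\tau)\in\Sigma\}$. An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence $\sum_i\tilde p_in_i=0$ almost everywhere on $\mathcal T$, and so $\tilde q\ge q_c$ there. By Lemma~\ref{lem1}(b), the time that $w^h$ spends in $\calB$ tends to zero. By Lemma~\ref{lem1}(c), $\tilde q$ is therefore the limit of $Q(w^h)$. Since $Q\ge\sigma^{r/m}$, we obtain
\begin{equation}
\tilde q\ge\max\{q_c,\e^{-\kappa/m}\}\quad\text{almost everywhere on }\mathcal T.
\label{lower}
\end{equation}
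If $\kappa=0$, equality holds because $\tilde q\le1$.

Suppose that $\kappa>0$. Then $\sigma\le\e^{-c/r}$, and $\delta=\sigma/r^2$ satisfies $\delta\to0$, $\delta/\sigma\to\infty$ and $h/\delta\le r\to0$. Moreover,
\begin{equation}
Q=\e^{-\kappa/m}+o(1)\quad\text{on }\{|x|\le2\delta\}.
\label{inner}
\end{equation}
Let $\psi_\pm(w)=\psi_0(\pm x(w)/\delta)$, where $\psi_0$ increases linearly from $0$ to $1$ on $[1,2]$ and is constant on either side. Let $u_\pm$ and $q_\pm$ be the limits of $\psi_\pm(w^h)$ and $(\psi_\pm Q)(w^h)$, so that $0\le q_\pm\le u_\pm$.

Apply Eq.~(\ref{LLN}) with $\psi=\psi_\pm$ and $\phi=n$. By the chain rule, the first integral is, up to $O(\delta)$, the increment of $\max\{x(W),0\}$ for $\psi_+$ and of $\min\{x(W),0\}$ for $\psi_-$. The limits of these functions have zero derivative almost everywhere on $\mathcal T$. We evaluate the second integral by Lemma~\ref{lem1}(a,c,d) and find that, almost everywhere on $\mathcal T$,
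\begin{equation}
(u_+-q_+)n_0+q_+n_-=0,\qquad(u_--q_-)n_0+q_-n_+=0 .
\end{equation}
Thus the normal drift balances separately on each side of $\Sigma$. If $n_0>0$, the first equation gives $q_+=q_cu_+$, and the second gives $q_-=u_-=0$. The case $n_0<0$ is symmetric. Writing $u=u_++u_-\in[0,1]$ and using Eq.~(\ref{inner}), we conclude that
\[
\tilde q=u\,q_c+(1-u)\,\e^{-\kappa/m}.
\]
So equality holds in Eq.~(\ref{lower}), and $\tilde p_i=p_i(\tilde w)$. By uniqueness for Eq.~(\ref{slide}), $\tilde w$ equals $w$ and never leaves $\Omega'$. All subsequential limits agree and are deterministic, which proves Theorem~\ref{th1}.\qed

\section{NESS of the planar model with diffusion}

\subsection{Classification of the limits}

We now consider the planar model (\ref{planar}). For $w_-\le w\le w_+$, the barriers for leaving the outer branches are
\[
H_\pm(w)=\int_{v_0(w)}^{v_\pm(w)}[f(v)-w]\,dv ,
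\]
where $v_0(w_\pm)=a_\pm$. The barrier $H_-$ increases strictly from $H_-(w_-)=0$, and $H_+$ decreases strictly to $H_+(w_+)=0$. Let $H_*$ be their common value at the point where they cross. For $\beta\in[0,\infty]$, define levels $\ell_-\le\ell_+$ and $\hat w$ by
\begin{equation}
H_\pm(\ell_\pm)=\min\{\beta,H_*\},\qquad\hat w=\text{the point of $[\ell_-,\ell_+]$ nearest to }w_r .
\end{equation}
If $\beta=0$, then $\ell_\pm=w_\pm$ and $\hat w=w_r$. If $\beta\ge H_*$, then $\ell_-=\hat w=\ell_+$.

\begin{theorem}
\label{th2}
Let $\eps\to0$ and $(r,D)\to(r_0,D_0)\in[0,\infty)^2$. For each parameter value let $\mu$ be any NESS of the planar model. All limits below are weak limits.
\begin{itemize}
\item[(i)] If $(r_0,D_0)\ne(0,0)$, then $\mu\to\mu^{\rm av}_{r_0,D_0}$.
\end{itemize}
Now let $r_0=D_0=0$, assume (N), and suppose that
\[
r/\eps\to\rho\in(0,\infty],\qquad D\log(1/r)\to\beta\in[0,\infty],\qquad r\log(1/\sigma)\to\kappa\in[0,\infty].
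\]
\begin{itemize}
\item[(ii)] If $G_-(\hat w)\ge0$, then $\mu$ tends to the point mass at the equilibrium on the left branch. If $G_+(\hat w)\le0$, the same holds for the right branch.
\item[(iii)] If $G_-(\hat w)<0<G_+(\hat w)$, and either $\rho=\infty$ or $\beta\ge H_*$, then
\[
\mu\to\sum_ip_i\,\delta_{(v_i(\hat w),\hat w)},\qquad\sum_ip_i=1,\qquad\sum_ip_iG_i(\hat w)=0 .
\]
If $\beta=0$ and $a_-<v_r<a_+$, then $p_0=1-q$, where $q$ is given by Eq.~(\ref{q}) with $m=f'(v_r)$ and $n_i=G_i(w_r)/m$. Otherwise $p_0=0$.
\item[(iv)] If $G_-(\hat w)<0<G_+(\hat w)$, $\rho<\infty$ and $\beta<H_*$, then the limit is carried by the outer branches over the interval
\[
I=\{w\in(\ell_-,\ell_+):G_-(w)<0<G_+(w)\}.
\]
Its densities in $w$ on these branches are $J(w)/|G_\pm(w)|$, where
\begin{equation}
J(w)=J_0\exp\Big(-\rho\int_{\hat w}^w\frac{ds}{G_\pm(s)}\Big)\quad\text{for }\pm(w-\hat w)\ge0,
\label{J}
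\end{equation}
and $J_0$ is fixed by normalization.
\end{itemize}
\end{theorem}

Under (N), every sequence with $\eps\to0$, with $r$ and $D$ bounded, and with $r/\eps$ bounded away from zero has a subsequence in one of these cases. Part (i) is ordinary averaging. For $D=0$ in the oscillatory regime, part (iv) justifies the densities derived formally in Ref.~\onlinecite{SB26}. Diffusion leaves them unchanged until $D$ is of order $1/\log(1/\eps)$. It then narrows their support, which shrinks to a point at $\beta=H_*$.

\begin{corollary}
\label{cor}
Assume (N). Let $r$ and $D$ be bounded and let $\eps/r\to0$. Write $\operatorname{dist}$ for the Prokhorov distance.
\begin{itemize}
\item[(a)] $\operatorname{dist}(\mu,\mu^{\rm av}_{r,D+\eps^2})\to0$.
\item[(b)] Suppose that $D=0$, $a_-<v_r<a_+$ and $G_-(w_r)<0<G_+(w_r)$. Then $\operatorname{dist}(\mu,\mu^{\rm av}_{r,0})\to0$ if and only if
\begin{equation}
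\liminf\ r\log(1/\eps)\ \ge\ \kappa_c:=f'(v_r)\log(1/q_c).
\end{equation}
\end{itemize}
\end{corollary}

The sign condition in (b) holds automatically if the only equilibrium lies on the middle branch. Part (a) shows that the diffusive solution of Ref.~\onlinecite{SB26}, with diffusivity $\eps^2$, also gives a uniformly valid description of the McKean model without Gaussian noise.

To illustrate (b), suppose that $v_r>\gamma w_r$ and $r\to0$. The limiting fraction of time on the right branch is
\begin{equation}
p_+=\frac{v_r-v_-}{v_+-v_-}\max\{\e^{-\kappa/m}-q_c,0\},\qquad q_c=\frac{v_r-\gamma w_r}{v_r-v_-},
\end{equation}
where $v_\pm=v_\pm(w_r)$. The averaged NESS is carried by $v\le v_r$, and so predicts $p_+=0$. For the asymmetric oscillatory McKean example of Ref.~\onlinecite{SB26}, which has $v_r=0.2$, we find $q_c\approx0.10$ and $\kappa_c\approx2.63$.

With two slow variables the error also affects the slow motion. For example, append a gate $dW_2=\eps[\theta(V)-W_2]\,dt$, where $\theta$ is smooth, vanishes for $v\le v_r$, and equals one for $v\ge a_+$. On $\Sigma$, Theorem~\ref{th1} gives $dw_2/d\tau=p_+-w_2$. Averaging with respect to $\mu^{\rm av}_{r,0}$ gives $dw_2/d\tau=-w_2$.

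\subsection{Stationary identities}

The generator of the planar model is
\[
\calL\phi=D\,\partial_v^2\phi+[f(v)-w]\,\partial_v\phi+\eps(v-\gamma w)\,\partial_w\phi+r[\phi(v_r,w)-\phi(v,w)].
\]
For bounded $r$ and $D$,
\begin{equation}
\calL\Big(\frac{v^2}2+\frac{w^2}{2\eps}\Big)=vf(v)-\gamma w^2+D+\frac r2(v_r^2-v^2)\le C-c(v^2+w^2).
\label{Lyap}
\end{equation}
So the long-time averages of $\E[V^2+W^2]$ are at most $C/c$ from every initial point. A NESS therefore exists by the Krylov--Bogolyubov argument. By truncation and Fatou's lemma, every NESS satisfies $\int(v^2+w^2)\,d\mu\le C/c$. It is thus enough to identify an arbitrary subsequential limit $\bar\mu$, and functions of linear growth are uniformly integrable.

We use the identity $\int\calL\phi\,d\mu=0$ for $C^2$ functions $\phi$ that vanish for large $|w|$ and have $\partial_v\phi=0$ for large $|v|$. Taking $\phi=\phi(w)$ shows that the conditional mean of $v$ given $w$ is $\gamma w$. This holds under $\mu$, and hence under $\bar\mu$.

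On bounded time intervals, the process converges to the frozen process with parameters $(r_0,D_0)$, locally uniformly in the initial point. So $\bar\mu$ is invariant for the frozen process. Since that process conserves $w$, almost every conditional law $\bar\mu(dv|w)$ is invariant as well. If $(r_0,D_0)\neq(0,0)$, this law is $p^*(dv|w)$. Then $M(w)=\gamma w$ almost surely, which proves part (i).

From now on $r_0=D_0=0$. The frozen process is then a one-dimensional flow, so $\bar\mu$ is carried by the nullcline. Let $\nu_-,\nu_0,\nu_+$ be the $w$-marginals of its restrictions to the three branches, and let $\nu$ be their sum. The identity for the conditional mean becomes
\begin{equation}
G_-\nu_-+G_0\nu_0+G_+\nu_+=0 .
\label{balance}
\end{equation}

\subsection{Transitions between branches}

We avoid solving the planar Fokker--Planck equation by using test functions built at a single level $w_1\in(w_-,w_+)$. Put
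\[
v_1=v_0(w_1),\qquad\Psi(v)=\int_{v_1}^v[w_1-f(s)]\,ds .
\]
The potential $\Psi$ has a local maximum $0$ at $v_1$ and minima $-H_\pm(w_1)$ at $v_\pm(w_1)$. Let $\calL_1k=Dk''-\Psi'k'$. For smooth, compactly supported $\chi\ge0$,
\begin{equation}
\calL[\chi(w)k(v)]=\chi\,\calL_1k+(w_1-w)\chi k'+\eps(v-\gamma w)\chi'k+r\chi\,[k(v_r)-k].
\label{test}
\end{equation}
If $k'\ge0$ and $\chi$ is supported on one side of $w_1$, the second term has a fixed sign. Note also that $\eps=O(r)$.

\begin{lemma}
\label{lem2}
$\nu_+=0$ on $(\ell_+,\infty)$, and $\nu_-=0$ on $(-\infty,\ell_-)$.
\end{lemma}

\begin{proof}
The reflection $(v,w)\mapsto(-v,-w)$ preserves the class of models, so we only treat $\nu_+$. There is nothing to prove if $\beta=0$. Otherwise take $w_1\in(\ell_+,w_+)$. Then $H_+(w_1)<\beta$ and $H_+(w_1)<H_-(w_1)$.

Let $\theta\ge0$ be continuous with compact support in $(v_1,\infty)$. Let $\xi$ increase smoothly from $0$ to $1$ on a short interval starting at $v_-(w_1)$, and be constant elsewhere. Define $k$ by $k(-\infty)=0$ and
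\[
k'(v)=\frac{\xi(v)}D\int_v^\infty\theta(s)\,\e^{[\Psi(v)-\Psi(s)]/D}ds .
\]
Then
\[
\calL_1k=-\theta(v)+\xi'(v)\int_v^\infty\theta(s)\,\e^{[\Psi(v)-\Psi(s)]/D}ds .
\]
The last term tends to zero uniformly, because $\Psi(s)\ge-H_+(w_1)$, while $\Psi(v)$ is close to $-H_-(w_1)$ on the support of $\xi'$.

In the formula for $k'$ we always have $\Psi(v)-\Psi(s)\le H_+(w_1)$. Hence
\[
r\|k\|_\infty\le CrD^{-1}\e^{H_+(w_1)/D}\to0 .
\]
Now integrate Eq.~(\ref{test}) against $\mu$, with $\chi$ supported in $(w_1,\infty)$. We get $\int\chi\theta\,d\mu\le o(1)$. So $\nu_+$ vanishes on $(w_1,\infty)$, and we let $w_1\downarrow\ell_+$.
\end{proof}

With the convention $1/\infty=0$, define the distributions
\[
\calE_\pm=\rho^{-1}\frac d{dw}(G_\pm\nu_\pm)+\nu_\pm .
\]

\begin{lemma}
\label{lem3}
Let $\beta<H_*$. Then $\calE_+\ge0$ on $(-\infty,\ell_+)$ and $\calE_-\ge0$ on $(\ell_-,\infty)$. If $\hat w>\ell_-$, then $\calE_+\ge\nu$ on $(-\infty,\hat w)$. If $\hat w<\ell_+$, then $\calE_-\ge\nu$ on $(\hat w,\infty)$.
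\end{lemma}

\begin{proof}
By reflection we only treat $\calE_+$. Take $w_1\in(\ell_-,\ell_+)$ with $w_1\ne w_r$, and choose $\beta'$ with $\beta<\beta'<\min_\pm H_\pm(w_1)$. Let $\xi\ge0$ be smooth, supported between $v_-(w_1)$ and $v_+(w_1)$, and equal to one on the part of that interval where $\Psi\ge-\beta'$.

If $D>0$, let $k(-\infty)=0$ and $k'=\xi\e^{\Psi/D}/Z$, where $Z=\int\xi\e^{\Psi/D}dv\ge cD$. Then
\[
\calL_1k=D\xi'\e^{\Psi/D}/Z=O(\e^{-\beta'/D})=o(r).
\]
If $D=0$, let $k$ increase smoothly from $0$ to $1$ on $[v_1,v_1+\eps]$, so that $\calL_1k\ge0$. In both cases $0\le k\le1$, and $k\to{\bf1}_{\{v>v_1\}}$ uniformly away from $v_1$.

Take $\chi$ supported in $(-\infty,w_1)$. Over its support the nullcline avoids $v=v_1$, and $v>v_1$ holds only on the right branch. Integrate Eq.~(\ref{test}) against $\mu$, divide by $r$ and pass to the limit. This gives
\[
0\ge\rho^{-1}\int G_+\chi'\,d\nu_++{\bf1}_{\{w_r>w_1\}}\int\chi\,d\nu-\int\chi\,d\nu_+ .
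\]
That is, $\calE_+\ge{\bf1}_{\{w_r>w_1\}}\nu$ on $(-\infty,w_1)$. Letting $w_1\uparrow\ell_+$ gives the first claim. If $\hat w>\ell_-$, then $w_r\ge\hat w$, and letting $w_1\uparrow\hat w$ gives the second.
\end{proof}

A nonnegative distribution is a measure. So if $\rho<\infty$ and $\beta<H_*$, each of $G_\pm\nu_\pm$ has a density of locally bounded variation on the half-line where $\calE_\pm\ge0$.

\begin{lemma}
\label{lem4}
If $\liminf D/r>0$, or if $\rho<\infty$, then $\nu_0=0$.
\end{lemma}

\begin{proof}
Suppose first that $r=O(D)$, so that also $\eps=O(D)$. Let $\chi\ge0$ be supported in $(w_-,w_+)$. Let $\xi\ge0$ be smooth, supported in $(a_-,a_+)$, and equal to one near $v_0(\operatorname{supp}\chi)$. Put $z=f(v)-w$ and $g=\log(z^2+AD)$, where $A\ge4f'$ on $\operatorname{supp}\xi$. On the support of $\chi\xi$,
\begin{align*}
D\partial_v^2g+z\,\partial_vg&=\frac{2f'z^2+2Df'^2+2Dzf''}{z^2+AD}-\frac{4Df'^2z^2}{(z^2+AD)^2}\\
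&\ge\frac{f'z^2+2Df'^2}{z^2+AD}-C\sqrt D\ \ge\ c .
\end{align*}
In $\calL(\chi\xi g)$, the slow term is $O(\eps/\sqrt D)$ and the reset term is $O(r\log(1/D))$. Both tend to zero. The terms containing $\xi'$ or $\xi''$ are bounded and are supported on a compact set disjoint from the nullcline, so their integrals tend to zero. Hence $\int\chi\xi\,d\bar\mu=0$, and $\nu_0=0$.

After passing to a subsequence, the remaining case is $D/r\to0$ and $\rho<\infty$. Then $\beta=0$. On $(w_-,w_+)$ the measures $G_\pm\nu_\pm$ have densities, and by Eq.~(\ref{balance}) so does $G_0\nu_0$. By (N), $\nu$ has no atom at $w_r$ if $w_r$ lies in this interval. Lemma~\ref{lem3} therefore gives $\calE_++\calE_-\ge\nu$ on $(w_-,w_+)$. By Eq.~(\ref{balance}), this says that
\begin{equation}
\int\chi\,d\nu_0\le\rho^{-1}\int G_0\chi'\,d\nu_0
\label{mid}
\end{equation}
for all $\chi\geq0$ supported in $(w_-,w_+)$.

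Choose $\chi$ to rise to one close to $w_-$ and to fall to zero close to $w_+$. By (N), $G_-(w_-)\ne0$, and this number is also the limit of $G_0$ at $w_-$. If it is negative, then $G_0\chi'\le0$ near $w_-$. If it is positive, then all three $G_i$ are positive near $w_-$, and $\nu=0$ there by Eq.~(\ref{balance}). The end $w_+$ is symmetric. So the right side of Eq.~(\ref{mid}) is nonpositive, and $\nu_0=0$.
\end{proof}

\subsection{Identification of the NESS}

\begin{proof}[Proof of Theorem~\ref{th2}(ii)--(iv)]
{\em Case 1: $\rho=\infty$ or $\beta\ge H_*$.} We claim that
\begin{equation}
\nu=\nu_+\ \text{ on }(-\infty,\hat w),\qquad\nu=\nu_-\ \text{ on }(\hat w,\infty).
\label{sides}
\end{equation}
If $\hat w>\ell_-$, then $\beta<H_*$ and $\calE_+=\nu_+$, so the first statement follows from Lemma~\ref{lem3}. If $\hat w=\ell_-$, it is trivial for $\beta=0$. For $\beta>0$ we have $D/r\to\infty$, and it follows from Lemmas~\ref{lem2} and \ref{lem4}. The second statement is symmetric.

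By Eqs.~(\ref{balance}) and (\ref{sides}), $\nu$ can charge only a zero of $G_+$ below $\hat w$, a zero of $G_-$ above $\hat w$, or $\hat w$ itself. These require, respectively, $G_+(\hat w)<0$, $G_-(\hat w)>0$, and $G_-(\hat w)\le0\le G_+(\hat w)$. The three conditions are mutually exclusive. If $G_-(\hat w)$ or $G_+(\hat w)$ vanishes, Eq.~(\ref{balance}) puts all the mass on that branch. This proves (ii), and it proves (iii) apart from the value of $p_0$.

If $\liminf D/r>0$, then $p_0=0$ by Lemma~\ref{lem4}. This agrees with the statement, because then $\kappa=0$ and $q=1$. Otherwise we may assume that $D/r\to0$, so that $\beta=0$ and $\hat w=w_r$. If $v_r\notin(a_-,a_+)$, then $\hat w=w_\pm$ and again $p_0=0$. If $v_r\in(a_-,a_+)$, then (H1)--(H3) hold with $\Omega=(w_-,w_+)$ and $\Sigma=\{w_r\}$. Start the process from $\mu$. Then $V(0)$ is tight and $W(0)\to w_r$ in probability. Theorem~\ref{th1} allows arbitrary sequences of initial points, so it applies after conditioning, with $w(\tau)\equiv w_r$. Taking expectations in Eq.~(\ref{occ}) and using stationarity gives $p_0=1-q$.

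{\em Case 2: $\rho<\infty$ and $\beta<H_*$.} By Lemma~\ref{lem4} and Eq.~(\ref{balance}),
\[
J:=G_+\nu_+=-G_-\nu_- .
\]
The two half-lines in Lemma~\ref{lem3} cover $\R$, so $J$ is a function of locally bounded variation on $\R$. By Lemma~\ref{lem2} and the signs of $G_\pm$, it is nonnegative and vanishes outside $I$. Let $e_\pm$ be the zero of $G_\pm$, if there is one. Then $\nu_\pm$ consists of the density $J/|G_\pm|$ and possibly an atom at $e_\pm$. By (N), $G_\pm$ is Lipschitz near $e_\pm$. Since $J/|G_\pm|$ is integrable, both one-sided limits of $J$ at $e_\pm$ are zero.

We now have $\calE_++\calE_-=\nu$. Lemma~\ref{lem3} then forces $\calE_-=0$ on $(\ell_-,\hat w)$ and $\calE_+=0$ on $(\hat w,\ell_+)$. Hence
\begin{equation}
J'=-\rho J/G_\pm\quad\text{on }I\cap\{\pm(w-\hat w)>0\}.
\label{Jode}
\end{equation}
If $\hat w\in(\ell_-,\ell_+)$, then $\hat w=w_r$ is not an atom of $\nu$, by (N). Since $0\le\calE_+\le\nu$ on $(\ell_-,\ell_+)$, the function $J$ is continuous there.

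In the setting of (iv), this proves Eq.~(\ref{J}), and it remains to exclude atoms. If $e_-$ exists, then $e_-<\hat w$. When $\hat w=\ell_-$, Lemma~\ref{lem2} shows that $\nu_-$ has no atom at $e_-$. When $\hat w>\ell_-$, Lemma~\ref{lem3} and the continuity of $J$ at $e_-$ give
\[
\nu(\{e_-\})\le\calE_+(\{e_-\})=\nu_+(\{e_-\}),
\]
with the same conclusion. The point $e_+$ is symmetric.

In the setting of (ii), suppose that $G_-(\hat w)\ge0$. Then $I$ is empty or has left endpoint $e_-\ge\hat w$. By Eq.~(\ref{Jode}), $J$ is nonincreasing on $I$. It starts from zero, so $J=0$. Then $\calE_\pm=\nu_\pm$, and Eq.~(\ref{sides}) and its consequences follow as in Case 1. The case $G_+(\hat w)\le0$ is symmetric.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Pass to a subsequence along which $r_0,D_0,\beta,\kappa$ exist. Here $\rho=\infty$.

(a) Put $D'=D+\eps^2$. Apply Theorem~\ref{th2}(i) to each fixed pair $(r,D')$ in the sequence. We can thus choose $\eps'\le\eps$, and a NESS $\mu'$ for $(\eps',r,D')$, such that $\operatorname{dist}(\mu',\mu^{\rm av}_{r,D'})\to0$. The ratio $(\eps'+\sqrt{D'})/\sigma$ lies between $1/2$ and $2$, and $\eps^2\log(1/r)\to0$. So the sequences $(\eps,r,D)$ and $(\eps',r,D')$ fall into the same case of Theorem~\ref{th2}, with the same limit.

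(b) Make the same construction with $D'=0$ and $\eps'\le\min\{\eps,\e^{-1/r^2}\}$. If $r_0>0$, the two limits agree by part (i). If $r_0=0$, both are given by part (iii). The limit of $\mu^{\rm av}_{r,0}$ has $q=q_c$, and the limit of $\mu$ has $q=\max\{q_c,\e^{-\kappa/m}\}$. They agree exactly when $\kappa\ge\kappa_c$.
\end{proof}

\section{Resetting to the equilibrium voltage ($D=0$)}

Condition (N) excludes a natural control protocol, in which an oscillator is reset to the voltage of its unstable equilibrium. For $D=0$ that equilibrium is absorbing. The averaged NESS (\ref{av}) is then the point mass there for every $r>0$, but the full system has a threshold.

\begin{theorem}
\label{th3}
Suppose that the planar model has a single equilibrium $(v_e,w_e)$, with $a_-<v_e<a_+$ and $m=f'(v_e)<1/\gamma$. Let $D=0$ and $v_r=v_e$. For every sufficiently small $\eps$ there is a rate $r_c(\eps)$ such that the following hold from every initial state other than the equilibrium.
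\begin{itemize}
\item[(i)] If $r>r_c(\eps)$, then $(V(t),W(t))\to(v_e,w_e)$ almost surely.
\item[(ii)] If $r<r_c(\eps)$, then almost surely $V$ visits both $(-\infty,a_-)$ and $(a_+,\infty)$ during $[T_j,T_{j+1})$ for a set of indices $j$ of positive lower density.
\end{itemize}
Moreover,
\begin{equation}
r_c(\eps)=\frac m2+\frac{2(2-\gamma m)}{\pi^2}\sqrt\eps+o(\sqrt\eps).
\label{rc}
\end{equation}
\end{theorem}

This is consistent with Theorem~\ref{th2}(i). For fixed $r<m/2$, firing takes up a vanishing fraction of the time as $\eps\to0$, but it never stops.

\subsection{The critical rate}

Move the equilibrium to the origin, so that $f(0)=0$ and $v_r=0$. The linearization has trace $m-\eps\gamma$ and determinant $\eps(1-\gamma m)$. For small $\eps$ its eigenvalues are
\[
\lambda_1=m+O(\eps),\qquad\lambda_2=\eps(1-\gamma m)/m+O(\eps^2)>0 .
\]
Let $\Phi_t(w)$ be the slow coordinate at time $t$ of the deterministic orbit from $(0,w)$. The values $w_j=W(T_j)$ form a Markov chain, with $w_{j+1}=\Phi_{T_{j+1}-T_j}(w_j)$. Solving the linearized system gives
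\begin{equation}
a(t):=\Phi_t'(0)=\e^{\lambda_2t}(1+k-k\e^{\omega t}),\qquad
k=\frac{\lambda_2+\eps\gamma}\omega=\frac\eps{m^2}+O(\eps^2),
\end{equation}
where $\omega=\lambda_1-\lambda_2$. Define $\Lambda(r)=\E\log|a(T)|$, with $T$ exponential of rate $r$.

The derivative $a'$ is a combination of two exponentials, and it is negative at $t=0$ and for large $t$. So $a$ decreases from $1$ to $-\infty$. Let $a(t_*)=-1$. Then $\log|a(t)|$ has the sign of $t-t_*$ for $t>0$, and hence
\[
r^{-1}\e^{rt_*}\Lambda(r)=\int_0^\infty\e^{-r(t-t_*)}\log|a(t)|\,dt
\]
is strictly decreasing in $r$. Therefore $\Lambda$ has at most one zero, and it is positive before that zero and negative after it.

Put $\alpha=r/\omega$ and $b=k/(1+k)$. The variable $b\e^{\omega T}$ has density $\alpha b^\alpha y^{-\alpha-1}$ on $(b,\infty)$, so
\[
\Lambda=\frac{\lambda_2}r+\log(1+k)+\alpha b^\alpha\int_b^\infty\frac{\log|1-y|}{y^{1+\alpha}}\,dy .
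\]
For $0<\alpha<1$, integration by parts and Euler's principal value integral give
\[
\alpha\int_0^\infty\frac{\log|1-y|}{y^{1+\alpha}}\,dy={\rm p.v.}\!\int_0^\infty\frac{y^{-\alpha}}{y-1}\,dy=\pi\cot\pi\alpha .
\]
Expanding the omitted integral over $(0,b)$, we obtain, uniformly for $1/3\le\alpha\le2/3$,
\begin{equation}
\Lambda=\pi b^\alpha\cot\pi\alpha+\frac\eps{m^2}\Big(\frac{1-\gamma m}\alpha+\frac1{1-\alpha}\Big)+O(\eps^2).
\label{Lambda}
\end{equation}
For small $\eps$ this is positive at $\alpha=1/3$ and negative at $\alpha=2/3$. We define $r_c$ to be the zero of $\Lambda$. At this zero, $\alpha-1/2=O(\eps^{1/3})$, and so $b^\alpha\sim\sqrt\eps/m$. Equation~(\ref{Lambda}) now gives $\pi^2(\alpha-1/2)\sim2(2-\gamma m)\sqrt\eps/m$, which is Eq.~(\ref{rc}).

The value $1/2$ comes from overshooting. A long gap between resets throws $w$ across zero by a factor whose tail has index $\alpha$. The same critical index appears in the recurrence problem for oscillating random walks \cite{RF78}.

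\subsection{Global dynamics}

Fix $\eps$, $r$ and the initial state. Constants may now depend on them. By the computation in Eq.~(\ref{Lyap}), a sufficiently large ellipse $v^2+w^2/\eps\le C$ is forward invariant for the flow. It is also preserved by resetting $v$ to zero. We work in such an ellipse containing the initial state. If $L$ is a Lipschitz constant of the vector field on it, then every deterministic orbit $Z(t)$ satisfies
\begin{equation}
\e^{-Lt}|Z(0)|\le|Z(t)|\le\e^{Lt}|Z(0)| .
\label{growth}
\end{equation}

The origin is a source and is the only equilibrium. By the Poincar\'e--Bendixson theorem, every other orbit approaches a periodic orbit surrounding it. The polar angle $\varphi$ satisfies
\begin{equation}
\dot\varphi=\eps\cos^2\varphi+O(|\sin\varphi|),\qquad|\dot\varphi|\le L .
\label{angle}
\end{equation}
Thus the axis $w=0$ is crossed transversally and counterclockwise, and $\varphi\to+\infty$. In particular, almost surely $w_j\ne0$ for all $j$.

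Choose $c_0>0$, depending only on $f$, such that $f(v)/v\ge2c_0$ on $[a_-,a_+]\setminus\{0\}$. We require $\eps<c_0^2$. On the line $w=c_0v$, for such $v$,
\[
v\dot w-w\dot v\le(\eps-c_0^2)v^2<0 .
\]
So the two halves of this line can be crossed counterclockwise only where $v>a_+$ and $v<a_-$, respectively. Every nonconstant orbit therefore visits both of these regions, and it also meets $w=0$. By continuity of the flow and compactness, we obtain the following.
\begin{itemize}
\item[(A)] For every $\delta>0$ there is $p>0$ such that, given $w_j$ with $|w_j|\ge\delta$, each of the following events has probability at least $p$: that $|w_{j+1}|<\delta$, and that $V$ visits both outer regions during $[T_j,T_{j+1})$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th3}(i)]
Since $\Lambda<0$, we can choose $\theta\in(0,r/L)$ with $\E|a(T)|^\theta<1$. By Eq.~(\ref{growth}) and dominated convergence, there are $\delta_0>0$ and $\lambda<1$ such that
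\[
\E|\Phi_T(w)|^\theta\le\lambda|w|^\theta\quad\text{for }|w|\le\delta_0 .
\]
So $\lambda^{-j}|w_j|^\theta$, stopped when the chain leaves $[-\delta_0,\delta_0]$, is a nonnegative supermartingale. Put $\delta=2^{-1/\theta}\delta_0$. From any $|w|<\delta$, with probability at least $1/2$ the chain never leaves that interval and decays geometrically.

By (A), geometric decay has probability at least $p/2$ from every state. By L\'evy's zero--one law, it has probability one. Finally, $T_{j+1}-T_j=O(\log j)$ almost surely, so Eq.~(\ref{growth}) gives convergence between resets as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}(ii)]
By Eq.~(\ref{angle}), for small $s$ an orbit spends time at most $Cs$ in $\{|\sin\varphi|\le s\}$ during any unit time interval. Hence $\P[|\sin\varphi(T)|\le s]\le Cs$. By Eq.~(\ref{growth}), $\P[|Z(T)|\le s|Z(0)|]\le s^{r/L}$. Since $|\Phi_T(w)|=|Z(T)|\,|\sin\varphi(T)|$, we have
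\[
\P\big[|\Phi_T(w)|\le s^2|w|\big]\le Cs+s^{r/L},\qquad|\Phi_T(w)|\le\e^{LT}|w| .
\]
So $\log|\Phi_T(w)/w|$ has exponential tails, uniformly in $w\ne0$. Its mean $\Lambda_w$ is therefore bounded, and it tends to $\Lambda>0$ as $w\to0$. Choose $\delta$ such that $\Lambda_w\ge\Lambda/2$ for $0<|w|<\delta$.

The sequence $\log|w_j|$ is bounded above. By the strong law for martingales, almost surely
\[
0\ge\limsup_{l\to\infty}\frac1l\sum_{j\le l}\Lambda_{w_j}
\ge\frac\Lambda2-C\liminf_{l\to\infty}\frac1l\,\#\{j\le l:|w_j|\ge\delta\}.
\]
Thus the indices with $|w_j|\ge\delta$ have positive lower density. Property (A) and a second use of the strong law complete the proof.
\end{proof}

\section{Discussion}

In this paper we showed that resetting to a repelling branch introduces a third timescale, the escape time $m^{-1}\log[1/(\eps+\sqrt D)]$. Under (H1)--(H3), and for $\eps,D\ll r\ll1$, feedback holds the slow variables on the threshold surface, where this time competes with $1/r$. The result is the sliding law (\ref{slide}). For generic planar models we obtained the limiting NESS from slow resetting up to rates of order one, including the effects of diffusion. For noise-free resetting to the equilibrium voltage we found an absorbing transition near $r=m/2$, of which the averaged equation gives no sign.

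The results have several limitations. Theorems~\ref{th1} and \ref{th2} give no rate of convergence, and since their parameters are logarithmic we expect the transitions to be strongly rounded at moderate $\eps$. Theorem~\ref{th2} omits the regime in which $r\ll\eps$ and $D\to0$, and Theorem~\ref{th3} omits the critical case $r=r_c$. Finally, Theorem~\ref{th1} applies to conductance-based models that satisfy (H1)--(H3) once the fast gates are treated as instantaneous. The full Hodgkin--Huxley equations have a second fast variable that is not reset. The state after a reset would then depend on the previous excursion, and it remains to be seen whether locking to threshold survives.

\section*{Data availability}
\noindent This work is analytical and uses no data.

\end{document}
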